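# The Limits of First-Order Regret for Linear Contextual Bandits: Curvature, Anchors, and the Horizon

Claude

*Autonomous unpublished manuscript*

**Abstract.** First-order regret bounds aim to replace the horizon $T$ by the loss of the best policy. For linear contextual bandits over the Hilbert ball with optimal loss at most $L$, Foster and Krishnamurthy (2021) obtained regret $\sqrt{L}\,T^{1/4}+\sqrt T$ and stated that this cannot be improved. We show that it can, and we determine exactly how far. For a fixed number of actions, the minimax regret is, up to constants,
$$1+\frac{\log T}{\log(e+(\log T)/L)}\quad\text{if }L\le\log T,\qquad\qquad L^{3/4}\log^{1/4}(eT/L)\quad\text{if }L>\log T,$$
and it is attained in polynomial time. Thus the polynomial dependence on the horizon is avoidable, but no bound in terms of $L$ alone exists. We also find the exact rate in every finite dimension, and the dimension-free dependence on the number of actions $A$ up to a factor $(\log A)^{1/4}$.

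The dependence on the horizon is decided by the shape of the parameter set. Among semialgebraic norms, a bound free of $T$ exists if and only if the unit ball is a polytope. Every infinite-dimensional norm is at least as hard as the Euclidean one. An arbitrarily small perturbation of the Hilbert ball raises the regret at $L=0$ from a constant to $\Omega(T^{2/3})$.

## 1 Introduction

A contextual bandit algorithm sees a context, chooses one of $A$ actions, and learns the loss of that action only. Worst-case guarantees for this problem grow with the number of rounds $T$. When a good policy rarely incurs any loss, one would prefer a *first-order* guarantee, which grows with the total loss $L^\star$ of the optimal policy.

Such guarantees are known for finite classes (Allen-Zhu et al., 2018). The FastCB algorithm of Foster and Krishnamurthy (2021) extends them to rich classes: it turns an online regression oracle with log loss regret $\mathrm{Reg}_{\mathsf{KL}}(T)$ into bandit regret of order $\sqrt{AL^\star\,\mathrm{Reg}_{\mathsf{KL}}(T)}+A\,\mathrm{Reg}_{\mathsf{KL}}(T)$. For infinite classes, however, the horizon returns through the oracle. For linear functions over the Hilbert ball, including kernel classes (their Examples 3 and 4), the result is
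$$\widetilde O\big((AL^\star)^{1/2}T^{1/4}+A\sqrt T\big).\tag{1}$$
They consider whether a rate such as $(L^\star)^{3/4}$ is possible, and state without proof that (1) is unimprovable. If so, the regret would be of order $\sqrt T$ even when the optimal policy is perfect.

**Contributions.** We show that the truth is neither (1) nor $(L^\star)^{3/4}$. Our main theorem gives the minimax regret for every bound $L$ on the optimal loss. For fixed $A$, some representative orders are as follows.

| Optimal loss $L$ | Bound (1) | Minimax regret |
|---|---|---|
| $0$ | $\sqrt T$ | $1$ |
| $1$ | $\sqrt T$ | $\log T/\log\log T$ |
| $\log T$ | $\sqrt T$ | $\log T$ |
| $\sqrt T$ | $\sqrt T$ | $T^{3/8}\log^{1/4}T$ |
| $T$ | $T^{3/4}$ | $T^{3/4}$ |

The lower bounds in the first three rows already hold in two dimensions. Their cause is the curvature of the ball. For polytopes we remove the horizon completely, and for every other semialgebraic norm we prove that this is impossible.

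**Technical highlights.** On the sphere, the mean loss of a feature is proportional to its squared distance from the unknown parameter. We use this fact in two ways.

1. *Lower bounds by zooming.* An adversary can pose a hard problem, move closer to the parameter, and pose another. Each problem costs the same loss and the same regret, but takes longer than the last. The horizon controls how many problems fit.
2. *Upper bounds by anchoring.* If the optimal loss is small, a random past context contains a feature close to the parameter. Such a feature, which we call an *anchor*, localizes the problem without exploration.

**On the scope of the results.** Our algorithms know $T$ and $L$. When $L$ is large, our bounds differ by a factor $(\log A)^{1/4}$, and the algorithm with the best dependence on $A$ is not efficient. The efficient algorithm for that regime is optimal in $L$ and $T$ only.

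### 1.1 Organization

Section 2 states the results. Section 3 proves a two-dimensional lower bound and describes the algorithms. Section 4 treats other function classes, and Section 5 discusses earlier work. The remaining proofs are in the appendices.

## 2 The Minimax First-Order Regret

Let $X$ be a normed space and let $\mathcal W$ be the unit ball of its dual. For $w\in\mathcal W$ and a feature $\phi$ in the unit ball of $X$, define
$$f_w(\phi):=\tfrac12\big(1-\langle w,\phi\rangle\big).$$
In round $t\le T$, an adaptive adversary presents a context $x_t=(\phi_{t,1},\dots,\phi_{t,A})$. The learner selects $a_t$ and observes $\ell_t(a_t)\in[0,1]$. Given the past and $x_t$, the vector $\ell_t$ is independent of the learner's random choice.

**Assumption 1 (Realizability).** There is $w\in\mathcal W$ such that $\mathbb E[\ell_t(a)\mid\text{past},x_t]=f_w(\phi_{t,a})$ for all $t$ and $a$.

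Write $f_t^\star:=\min_a f_w(\phi_{t,a})$, and set
$$L^\star:=\mathbb E\sum_t f^\star_t,\qquad \widehat L:=\mathbb E\sum_t\ell_t(a_t),\qquad \mathrm{Reg}:=\widehat L-L^\star.$$
Let $\mathfrak M_{\mathcal W}(T,L)$ be the infimum over learners of the worst regret over environments with $L^\star\le L$. We write $\mathfrak M_d$ for the Euclidean ball in $\mathbb R^d$, and $\mathfrak M_\infty$ for the ball of $\ell_2$. The last case is the setting of (1), with the sign of $w$ reversed.

**Additional notation.** Throughout, $2\le A\le T$ and $0\le L\le T$. We set
$$\Lambda:=\log(eT/A),\qquad \lambda:=\log(eT/L).$$
The symbol $\lesssim$ hides absolute constants, and $\asymp_A$ hides constants that depend only on $A$. The triangular discrimination is $D_\Delta(p,q):=(p-q)^2/(p+q)$, with $0/0=0$. Writing $d_{\mathrm{KL}}$ for the binary KL divergence, we use the standard relations
$$D_\Delta(p,q)=p-3q+\frac{4q^2}{p+q},\qquad D_\Delta(p,q)\le2(\sqrt p-\sqrt q)^2,\qquad D_\Delta(p,q)\le2d_{\mathrm{KL}}(p\|q).\tag{2}$$

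### 2.1 Main Result

Define
$$\Psi(T,L):=\begin{cases}A+\dfrac{A\Lambda}{\log(e+A\Lambda/L)}&\text{if }L\le A\Lambda,\\[2ex](A\lambda)^{1/4}L^{3/4}&\text{if }L>A\Lambda,\end{cases}$$
with $\Psi(T,0)=A$. The two expressions agree up to constants at $L=A\Lambda$.

**Theorem 1 (Main theorem).** *For all $A$, $T$ and $L$,*
$$\Psi(T,L)\ \lesssim\ \mathfrak M_\infty(T,L)\ \lesssim\ (\log A)^{1/4}\,\Psi(T,L).$$
*When $L\le A\Lambda$, the factor $(\log A)^{1/4}$ can be dropped, and the upper bound is attained in polynomial time.*

The lower bound uses only Bernoulli losses and context sequences fixed in advance. In finite dimension, one further regime appears.

**Theorem 2 (Finite dimension).** *Let $2\le d<\infty$. If $L\le A\Lambda$, then $\mathfrak M_d(T,L)\asymp_A\Psi(T,L)$. Otherwise,*
$$\mathfrak M_d(T,L)\asymp_A\min\Big\{L^{3/4}\log^{1/4}(eT/L),\ \sqrt{dL\log(e+T/d^2)}\Big\}.$$

### 2.2 Efficient Algorithms and Horizon-Free Bounds

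The slack in (1) comes from the oracle's guarantee. We recall what the FastCB allocation rule gives for an arbitrary oracle. Given predictions $y\in[0,1]^A$ with minimizer $b$, the rule plays each $a\ne b$ with probability $y_b/(Ay_b+\gamma(y_a-y_b))$, and plays $b$ otherwise. By continuity, we read this probability as $1/A$ when $y_a=y_b=0$.

Let $\widehat y_t$ be the prediction for the action played. Take $\gamma=A/\delta$ with $\delta\le1/2$. Theorem 4 of Foster and Krishnamurthy (2021), summed over rounds, gives
$$\mathrm{Reg}\le5\delta\widehat L+\frac{7A}{\delta}\,\mathrm{Err},\qquad \mathrm{Err}:=\mathbb E\sum_tD_\Delta\big(\widehat y_t,f_w(\phi_{t,a_t})\big).\tag{3}$$

**Theorem 3 (Barrier oracle).** *Suppose $\mathcal W\subset\mathbb R^d$ has a $\nu$-self-concordant barrier minimized at the origin, and $L>0$. Then FastCB, with a follow-the-regularized-leader oracle and slightly smoothed losses, achieves*
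$$\mathrm{Reg}\lesssim\sqrt A\,(\nu\lambda)^{1/4}L^{3/4}+A^2\nu\lambda.$$

The Euclidean ball has $\nu=1$ in every dimension. In that case the algorithm takes time $O(Ad)$ per round and kernelizes. For fixed $A$, it matches Theorem 1 whenever $L>A\Lambda$.

We next ask when the horizon can be removed altogether. Recall that a point of $\mathcal W$ is *exposed* if it is the unique maximizer of some linear functional.

**Theorem 4 (Horizon-free regret).** *Let $\mathcal W\subset\mathbb R^d$.*

*(a) If $\mathcal W$ is a polytope with $V$ vertices, then for all $T$,*
$$\mathfrak M_{\mathcal W}(T,L)\lesssim\sqrt{LAV\log(AV+L)}+AV\log(AV+L).$$

*(b) If $\mathcal W$ has uncountably many exposed points, then $\mathfrak M_{\mathcal W}(T,L)\to\infty$ as $T\to\infty$, for every fixed $L>0$.*

The exposed points of a semialgebraic body form a semialgebraic set, which is either finite or uncountable. If it is finite, the body is a polytope, because exposed points are dense among extreme points (Straszewicz's theorem). Hence *a semialgebraic norm admits a horizon-free first-order bound exactly when its ball is a polytope.*

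The proof of (a) also covers the simplex class in Example 2 of Foster and Krishnamurthy (2021), and removes $T$ from their bound for it.

## 3 Overview of Analysis

We begin with the disc, where the zooming argument is simplest, and then describe the algorithms behind Theorem 1. From now on, $\zeta>0$ is a sufficiently small absolute constant.

### 3.1 Warmup: Zooming In on the Disc

Our quantitative lower bounds rest on one testing lemma. Stating it with the triangular discrimination lets us handle means that equal zero.

**Lemma 1 (Hidden action).** *Let $P_0,\dots,P_A$ be environments with the same deterministic contexts in rounds $t\le t_1$. Under $P_a$, let action $b$ have Bernoulli loss with mean $f^{(a)}_{t,b}\le3/4$ in these rounds. Suppose that on a fixed set of $n$ of them, for each $a\ge1$, action $a$ is better than every other action by at least $g$ under $P_a$. If*
$$\sum_{t\le t_1}\max_b\frac1A\sum_{a=1}^AD_\Delta\big(f^{(0)}_{t,b},f^{(a)}_{t,b}\big)\le c_0:=2^{-11},\tag{4}$$
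*then the regret of any learner on those $n$ rounds, averaged over $P_1,\dots,P_A$, is at least $ng/8$.*

With two actions we may take $P_0=P_1$. Two-action lower bounds extend to any $A$ by duplicating features. If a Euclidean construction uses fewer than $T$ rounds, we pad it with contexts whose features all equal the unit vector $w$, and so have loss zero.

**Proposition 1.** *We have $\mathfrak M_2(T,L)\gtrsim1+\log T/\log(e+(\log T)/L)$.*

**Proof.** Identify unit vectors with angles. A feature at angle $u$ from $w$ has mean loss $\sin^2(u/2)$. Fix integers $B\ge4$ and $k\ge1$, and let $r_j=\zeta B^{1-j}$. Place $w$ at angle $\sum_{j\le k}\sigma_jr_j$, where the $\sigma_j$ are independent uniform signs. Stage $j$ lasts $n_j=B^{2(j-1)}$ rounds and offers the two angles $\sum_{l<j}\sigma_lr_l\pm r_j$.

The better action is within angle $2r_j/B\le r_j/2$ of $w$, and the other is at least $3r_j/2$ away. So the gap is at least $r_j^2/4$. The optimal loss of the stage is at most $B^{-2}$, and it is zero when $j=k$.

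Flipping $\sigma_j$ leaves the contexts of the first $j$ stages unchanged. It changes the square root of any mean by at most $r_j$. These stages have at most $2n_j$ rounds, so by (2) the sum in (4) is at most $4n_jr_j^2=4\zeta^2\le c_0$. By Lemma 1, each stage contributes regret at least $\zeta^2/32$.

For $L=0$, take $k=1$. Otherwise take $B=\lceil4+(\log T)/L\rceil$ and $k=\max\{1,\lfloor\frac12\log_BT\rfloor\}$. The construction has at most $T$ rounds and optimal loss at most $(k-1)/B^2\le L$. ∎

In high dimension, a single stage with optimal loss $L'$ can force regret $A^{1/4}(L')^{3/4}$. Dividing the budget among $k\approx\lambda$ stages gives $kA^{1/4}(L/k)^{3/4}\approx(A\lambda)^{1/4}L^{3/4}$, the second branch of $\Psi$.

### 3.2 Upper Bounds: Anchors and Gaussian Smoothing

The maps $w\mapsto(w,\sqrt{1-\|w\|^2},0)$ and $\phi\mapsto(\phi,0,\sqrt{1-\|\phi\|^2})$ preserve $\langle w,\phi\rangle$. For the upper bounds in Theorems 1 and 2, we may therefore assume that the parameter and features have unit norm. Then
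$$\sqrt{f_w(\phi)}=\tfrac12\|w-\phi\|.\tag{5}$$

We need a first-order bound for exponential weights with no dependence on $T$. Start from a prior $P$ over policies, and let $\eta=\delta/A$. In each round, let $q_a$ be the fraction of the current weight that recommends $a$. Sample $a_t$ with probabilities
$$p_a\propto(q_a-\eta)_+.$$
Then multiply the weight of every policy that recommended $a_t$ by $\exp(-\eta\ell_t(a_t)/p_{a_t})$.

**Lemma 2.** *For $\delta\le1/2$ and any fixed distribution $Q$ over policies, this procedure satisfies*
$$(1-\delta)\widehat L\le\mathbb E\sum_t\mathbb E_{\pi\sim Q}\,\ell_t(\pi(x_t))+\frac A\delta\,D_{\mathrm{KL}}(Q\|P).$$

We use the policies $\pi_\theta(x)=\arg\max_a\langle\theta,\phi_a\rangle$ with Gaussian $\theta$. In $\ell_2$, the law $\mathcal N(c,s^2I)$ is the product measure, under which each $\langle\theta,\phi\rangle$ converges almost surely. By (5), noise of scale $s$ has an additive cost that is quadratic in $s$.

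**Lemma 3.** *Let $\theta\sim\mathcal N(w,s^2I)$ and $0<\delta\le1$. For every context $x$,*
$$\mathbb E\,f_w(\phi_{\pi_\theta(x)})\le(1+\delta)\min_af_w(\phi_a)+4s^2\log(eA)/\delta.$$

A prior centered at $c$ has KL cost $\|w-c\|^2/(2s^2)$. Centering it at an anchor makes this cost proportional to the optimal loss.

> **Algorithm 1 (Anchored exponential weights).** Parameter: $\delta\in(0,1/2]$.
>
> For each epoch $j=1,2,\dots$, of length $n_j=2^{j-1}\lceil L\rceil$:
> 1. If $j=1$, let $\mathcal C=\{0\}$. Otherwise, draw a uniformly random round of epoch $j-1$ and let $\mathcal C$ be its features.
> 2. Let $P$ be the law of $\pi_\theta$, where $c$ is uniform on $\mathcal C$, $\theta\sim\mathcal N(c,s_j^2I)$, and $s_j^2=A/(\delta^2n_j)$.
> 3. Run the procedure of Lemma 2 from the prior $P$.

### 3.3 Very Small Losses: Backtracking

When $L\ll A\Lambda$, the learner cannot afford to pay for every dyadic scale. It must advance by a large factor $B$ and retreat when an anchor fails. To choose among $A$ anchors without losing a factor $\log A$, we use the following lemma.

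**Lemma 4.** *There is an efficient algorithm for adversarial $A$-armed bandits with losses in $[0,1]$ such that, for every arm $i^\star$ and bounded stopping time $\tau$,*
$$\mathbb E\sum_{t\le\tau}\ell_t(i_t)\le4A+3\,\mathbb E\sum_{t\le\tau}\ell_t(i^\star).$$

> **Algorithm 2 (Anchor stack).** Parameter: an integer $B\ge2$.
>
> Keep a stack of past contexts, initially empty. In each phase, let $h$ be its height.
> 1. If $h=0$, play arbitrarily. Otherwise, run a fresh copy of the algorithm of Lemma 4, whose arms are the $A$ features in the top entry. Pulling feature $c$ means playing the action whose feature is nearest to $c$.
> 2. If the loss observed in this phase reaches $112A$, pop the stack and end the phase.
> 3. If instead $AB^h$ rounds pass, push the context of a uniformly random round of this phase and end the phase.

**Proposition 2.** *Algorithm 2 satisfies $\widehat L\lesssim A+A\log_B(T/A)+BL^\star$.*

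Optimizing $B$ gives the first branch of $\Psi$.

## 4 Examples

We now compare the Hilbert ball with other classes. The first example shows that no infinite-dimensional norm is easier.

**Example 1 (Arbitrary norms).** *If $X$ is infinite-dimensional and $L>0$, then $\mathfrak M_{\mathcal W}(T,L)\gtrsim\Psi(T,L)$.*

Let $\varepsilon=L/(2T)$. By Dvoretzky's theorem, for every $d$ there is a linear map $J:\mathbb R^d\to X$ with $(1-\varepsilon)\|\phi\|_2\le\|J\phi\|\le\|\phi\|_2$. For $\|w\|_2\le1$, the functional $J\phi\mapsto(1-\varepsilon)\langle w,\phi\rangle$ extends to an element of $\mathcal W$ by Hahn–Banach.

A Euclidean learner can therefore call a learner for $X$ with features $J\phi$ and losses $(1-\varepsilon)\ell+\varepsilon/2$. This gives $\mathfrak M_{\mathcal W}(T,L)\ge\frac12\mathfrak M_d(T,L/2)$. The claim follows because the hard instances for Theorem 1 are finite-dimensional.

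The upper bound, in contrast, does not survive small changes of norm.

**Example 2 (A perturbed Hilbert ball).** *For $0<\varepsilon<1/2$, let*
$$\mathcal W=\{w\in\ell_2:\ \|w\|_2\le1,\ \ |w_0|+\varepsilon|w_i|\le1-\varepsilon\text{ for all }i\ge1\}.$$
*This set lies between the Hilbert balls of radii $1-2\varepsilon$ and $1$, yet $\mathfrak M_{\mathcal W}(T,0)\gtrsim\varepsilon^{3/2}T^{2/3}$.*

Let $m=\lfloor T^{1/3}\rfloor$ and $\alpha=c_0\sqrt\varepsilon/m$. For uniform signs $\sigma_i$, take
$$w=(1-\varepsilon-\varepsilon\alpha)e_0+\alpha\sum_{i=1}^m\sigma_ie_i\in\mathcal W.$$
For each $i\le m$, offer the features $(e_0\pm\varepsilon e_i)/(1-\varepsilon)$ for $m$ rounds. They have norm at most one by the definition of $\mathcal W$. Their means are $0$ and $g=\varepsilon\alpha/(1-\varepsilon)$. Since $mg\le c_0$, Lemma 1 gives total regret at least $m^2g/8$.

Finally, (1) has the right dependence on $L$ and $T$ for a different class with the same oracle guarantee. So that guarantee alone cannot yield Theorem 1.

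**Example 3 (Squared link).** *The class $f_w(\phi)=\frac12\langle w,\phi\rangle^2$ over the Hilbert ball admits log loss regret $\widetilde O(\sqrt T)$, and its minimax bandit regret is $\Omega(\sqrt L\,T^{1/4}+\sqrt T)$.*

Jia, Polyanskiy, and Rakhlin (2025) prove log loss regret $\widetilde O(\sqrt T)$ for binary outcomes whenever $\sqrt f$ and $\sqrt{1-f}$ have sequential entropy $\widetilde O(\varepsilon^{-2})$ at scale $\varepsilon$. Here both are Lipschitz functions of $\langle w,\phi\rangle$, which has this entropy (Rakhlin et al., 2015).

For the lower bound, let $m=\lfloor\sqrt T\rfloor$, $\alpha=\zeta/\sqrt m$ and $b=\frac12\sqrt{L/T}$. Take $w=(e_0+m^{-1/2}\sum_{i=1}^m\sigma_ie_i)/\sqrt2$. For each $i\le m$, offer $\sqrt2((b+\alpha)e_0\pm\zeta e_i)$ for $m$ rounds, and pad with zero features. The means are $b^2/2$ and $(b+2\alpha)^2/2$, so the optimal loss is at most $L$. The sum in (4) is at most $4m\alpha^2\le c_0$. Lemma 1 gives total regret at least $m^2\alpha(b+\alpha)/4$, as claimed.

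## 5 Related Work

**First-order bounds.** Agarwal et al. (2017) posed the problem for contextual bandits, and Allen-Zhu et al. (2018) solved it for finite policy classes. Recently, Marinov (2026) gave an algorithm based on a classification oracle. Yin, Qin, and Zhang (2026) extended FastCB to large action spaces and proved lower bounds for finite classes. These guarantees depend on the class size or on $\mathrm{Reg}_{\mathsf{KL}}(T)$, and we know of no earlier improvement to the dependence on $L^\star$ and $T$ in (1).

The optimality claim for (1) appeals to a lower bound of Srebro et al. (2010). Identity (5) explains why the usual constructions from orthogonal features do not transfer: any two features with loss at most $\varepsilon$ are within distance $4\sqrt\varepsilon$ of each other.

**Linear contextual bandits.** The dimension-free worst-case bounds $O(A^{1/2}T^{3/4})$ and $\Omega(A^{1/4}T^{3/4})$ go back to Abe and Long (1999); see also Foster and Rakhlin (2020). A single stage of our construction in Appendix A.1 is a rescaled instance of that type. Jin (2026) obtains a fourth-root dependence on $A$ in finite dimension.

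The closest precedent for our multiscale lower bounds is Li, Wang, and Zhou (2019). They reveal a parameter digit by digit to show that a factor $\sqrt{\log T}$ is necessary at a constant noise level. In our constructions the noise shrinks with the scale, so the horizon matters even when the total loss is bounded. Related variance-dependent lower bounds appear in Jia et al. (2024) and He and Gu (2025).

**Algorithmic ingredients.** Several of our tools adapt known ideas.

- Lemmas 2 and 4 suppress unlikely actions, as do Allenberg et al. (2006), Allen-Zhu et al. (2018), and Marinov (2026). Lemma 2 is a variant of Exp4 (Auer et al., 2002), and Lemma 4 is a clipped form of the log-barrier method of Foster et al. (2016).
- Gaussian smoothing is standard in PAC-Bayes margin analysis (Langford and Shawe-Taylor, 2002).
- The stack follows the backtracking idea of noisy binary search (Feige et al., 1994).
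- The oracle in Theorem 3 is that of Rakhlin and Sridharan (2015), which also underlies (1). We tune it through a small-loss analysis in the style of Rakhlin and Sridharan (2013).
- Theorem 4(a) uses the Soft-Bayes update (Orseau et al., 2017). Its experts are indexed by observed losses, much as Ben-David et al. (2009) index experts by mistakes.

## 6 Discussion

For linear contextual bandits with small optimal loss, the horizon can be absent from the minimax regret, enter logarithmically, or enter polynomially. Polytopes, the Euclidean ball, and its perturbation in Example 2 exhibit the three cases.

Three questions remain. Is the factor $(\log A)^{1/4}$ in Theorem 1 needed? Can the fourth-root dependence on $A$ be attained efficiently for every $L$? Which bodies with countably infinitely many exposed points admit horizon-free bounds?

## A Proofs for Lower Bounds

### A.1 Proof of Theorem 1 (Lower Bound)

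**Construction.** Fix integers $k,m\ge1$ and $B\ge2$. Take orthonormal vectors $u_0$ and $e_{j,i,a}$, for $j\in[k]$, $i\in[m]$ and $a\in[A]$. Set $\varepsilon_0=1$, $\varepsilon_j=c_0B^{1-j}$ for $j\in[k]$, and $\varepsilon_{k+1}=0$. Let $\alpha_j=\sqrt{\varepsilon_j-\varepsilon_{j+1}}$.

Draw independent uniform $\sigma_{j,i}\in[A]$, and define the unit vectors
$$u_j=\frac1{\sqrt m}\sum_ie_{j,i,\sigma_{j,i}},\qquad w=\sum_{j=0}^k\alpha_ju_j.$$
Stage $j$ has $m$ blocks, each of $n_j=AmB^{j-1}$ rounds. In block $(j,i)$, action $a$ has feature $\sum_{l<j}\alpha_lu_l+\alpha_je_{j,i,a}$. This feature has norm at most one, and its mean loss is
$$\frac{\varepsilon_j}2-g_j\mathbf 1\{a=\sigma_{j,i}\},\qquad g_j:=\frac{\alpha_j^2}{2\sqrt m}\in\Big[\frac{\varepsilon_j}{4\sqrt m},\frac{\varepsilon_j}{2\sqrt m}\Big].$$
The total length is $Am^2\sum_{j\le k}B^{j-1}$, and the optimal loss is at most $Akm^2$. If $m=1$, the best mean in stage $j$ is $\varepsilon_{j+1}/2$, so the optimal loss is at most $A(k-1)/B$.

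**Regret.** Fix every digit except $\sigma_{j,i}$. The contexts through block $(j,i)$ do not depend on $\sigma_{j,i}$, and neither do the means before that block. Let $P_a$ correspond to $\sigma_{j,i}=a$, and let $P_0$ give every action mean $\varepsilon_j/2$ in the block.

The sum in (4) is at most $(n_j/A)\cdot2g_j^2/\varepsilon_j\le c_0/2$. By Lemma 1, the block contributes at least $n_jg_j/8\ge c_0A\sqrt m/32$. Summing over blocks, the regret averaged over $\sigma$ is $\Omega(Akm^{3/2})$.

**Case 1: $L\le A\Lambda$.** Take $m=1$. If $L=0$, take $k=1$. Otherwise, take $B=\lceil e+A\Lambda/L\rceil$ and $k=\max\{1,\lfloor\log_B(T/A)\rfloor\}$. The length is at most $T$, the optimal loss is at most $A\Lambda/B\le L$, and $Ak\gtrsim\Psi$.

**Case 2: $L>A\Lambda$.** Take $B=2$, $k=\lfloor\lambda\rfloor$ and $m=\lfloor\sqrt{L/(Ak)}\rfloor$. Here $m\ge1$ because $\lambda\le\Lambda$. The optimal loss is at most $L$, and the length is at most $L(2^k-1)/k\le L2^{k-1}\le T$. Finally, $Akm^{3/2}\gtrsim(A\lambda)^{1/4}L^{3/4}$. ∎

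### A.2 Proof of Theorem 2 (Lower Bound)

Proposition 1 handles $L\le A\Lambda$. For $L>A\Lambda$, we give a two-action construction that reuses the same coordinates at every scale.

**Construction.** Fix integers $k,m,\kappa\ge1$ with $2m\le d$. For $j\in[k]$, set
$$\rho_j=4^{1-j},\qquad h_j=\min\{\kappa\rho_j,1\}^2,\qquad s_j=\frac{h_j}{\kappa\rho_j},\qquad n_j=\frac{m\kappa^2}{h_j}=m\max\{16^{j-1},\kappa^2\}.$$
Note that $s_j^2\le h_j$ and $\rho_j^2\le h_j$.

For independent uniform signs, let $\theta_i=\zeta\sum_{j\le k}\sigma_{j,i}\rho_j$ and $\bar\theta_{j,i}=\zeta\sum_{l<j}\sigma_{l,i}\rho_l$. The tail $\tau_{j,i}=\theta_i-\bar\theta_{j,i}$ has sign $\sigma_{j,i}$ and magnitude in $[\frac23\zeta\rho_j,\frac43\zeta\rho_j]$. In $(\mathbb R^2)^m$, define
$$w=m^{-1/2}(\cos\theta_i,\sin\theta_i)_{i\le m},\qquad \bar w_j=m^{-1/2}(\cos\bar\theta_{j,i},\sin\bar\theta_{j,i})_{i\le m}.$$
Let $v_{j,i}$ equal $(-\sin\bar\theta_{j,i},\cos\bar\theta_{j,i})$ in plane $i$ and zero elsewhere.

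Stage $j$ has $m$ blocks. Block $(j,i)$ offers the features $(1-h_j)\bar w_j\pm s_jv_{j,i}$ for $n_j$ rounds. Their squared norm is at most $(1-h_j)^2+h_j\le1$, and their means $f_\pm$ satisfy
$$2f_\pm=h_j+\frac{1-h_j}m\sum_{i'}(1-\cos\tau_{j,i'})\mp\frac{s_j}{\sqrt m}\sin\tau_{j,i}.\tag{6}$$
The last two terms are $O(\zeta h_j)$, so $f_\pm\in[h_j/4,3h_j/4]$. In particular, the optimal loss is at most $km^2\kappa^2$. The gap in the block is at least $\zeta h_j/(2\kappa\sqrt m)$.

**Regret.** Fix $(j,i)$. Pair each instance with the one obtained by negating $\sigma_{l,i}$ for all $l\ge j$. This preserves the contexts through stage $j$ and swaps the better action in block $(j,i)$. It moves $\theta_i$ by at most $3\zeta\rho_j$.

Consider a stage $l\le j$. The second term of (6) changes by at most $4(1-h_l)\zeta^2\rho_l\rho_j/m$, in each of its $mn_l$ rounds. The third changes by at most $3\zeta s_l\rho_j/\sqrt m$, and only in block $(l,i)$. So the stage contributes to (4) at most a constant times
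$$\frac{n_l}{mh_l}\Big((1-h_l)^2\zeta^4\rho_l^2\rho_j^2+\zeta^2s_l^2\rho_j^2\Big)\le\frac{2\zeta^2\rho_j^2}{\rho_l^2}.$$
Here we used that either $h_l=1$ or $h_l=\kappa^2\rho_l^2$. The sum over $l\le j$ is $O(\zeta^2)$, and hence at most $c_0$. Lemma 1 gives regret $\zeta\kappa\sqrt m/16$ per block, and $\Omega(k\kappa m^{3/2})$ in total.

**Choice of parameters.** Let $H(x)=\log(e+T/x^2)$. Then $H$ is decreasing and $x^2H(x)$ is increasing. Put $m_0=\sqrt{L/(2\lambda)}\ge1$, so that $H(m_0)=\log(e+2\lambda e^{\lambda-1})\in[\lambda/2,2\lambda]$. Choose
$$m=\min\{\lfloor d/2\rfloor,\lfloor m_0\rfloor\},\qquad k=\max\{1,\lfloor H(m)/4\rfloor\},\qquad\kappa=\Big\lfloor\sqrt{L/(2km^2)}\Big\rfloor.$$
Since $2m^2\le L$ and $m^2H(m)\le L$, we have $\kappa\ge1$. The optimal loss is at most $L/2$.

If $k=1$, the length is $m^2\kappa^2\le T$. Otherwise it is at most
$$L/2+m^216^k/15\le L/2+(em^2+T)/15\le T.$$
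Finally,
$$k\kappa m^{3/2}\gtrsim\sqrt{LmH(m)}\gtrsim\min\Big\{\sqrt{LdH(d)},\ \sqrt{Lm_0\lambda}\Big\},$$
which is the claimed rate. ∎

### A.3 Proof of Theorem 4(b)

For each exposed point $v$, choose a feature $\phi_v$ such that $f_w(\phi_v)=0$ exactly when $w=v$. Let $E$ consist of the exposed points whose every neighborhood contains uncountably many exposed points. All but countably many exposed points lie in $E$. So $E$ is nonempty and has no isolated points.

We prove the following claim by induction on $k\ge0$. For every $L>0$ and every open set $U$ meeting $E$, there is a finitely supported distribution over finite two-action Bernoulli instances such that:

- each instance has its parameter in $U\cap E$ and optimal loss at most $L$;
- every learner has expected total loss at least $k/5$.

Padding with $\phi_w$ then gives $\mathfrak M_{\mathcal W}(T,L)\ge k/5-L$ for all large $T$, which proves the theorem. The case $k=0$ is trivial.

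**First stage.** Choose distinct $v,v'\in U\cap E$, and let $\alpha=\min\{f_v(\phi_{v'}),f_{v'}(\phi_v)\}>0$. Offer $(\phi_v,\phi_{v'})$ for $n$ rounds, where $(1-\alpha)^{n/2}\le1/2$.

Suppose for now that the parameter is uniform on $\{v,v'\}$, and fix the learner's random seed. Along the history with no losses, some action is played at least $n/2$ times. Under the parameter for which that action is wrong, a loss occurs with probability at least $1/2$. So the expected loss is at least $1/4$.

**Recursion.** Choose $\xi>0$ with $(1-\xi)^n(\frac14+\frac{k-1}5)\ge\frac k5$. By continuity, $v$ has a neighborhood $U_v\subset U$ in which every $w\in\mathcal W$ satisfies $nf_w(\phi_v)\le L/2$ and, for both offered features,
$$f_w\ge(1-\xi)f_v,\qquad1-f_w\ge(1-\xi)(1-f_v).$$
Define $U_{v'}$ in the same way. Pick one of the two neighborhoods uniformly. Draw an instance from the distribution given by the induction hypothesis for that neighborhood, $k-1$ and $L/2$. Prepend the first stage.

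By the displayed inequalities, each first-stage loss can be generated as a mixture that uses the mean under the chosen center, $v$ or $v'$, with probability $1-\xi$. This happens in all $n$ rounds with probability $(1-\xi)^n$, independently of the instance. On that event, the first stage costs at least $1/4$ in expectation and reveals nothing beyond the center. The remaining rounds then cost at least $(k-1)/5$. This proves the claim. ∎

### A.4 Proof of Lemma 1

Let $\beta=2^{-8}$ and $S_a=\sum_{t\le t_1}D_\Delta(f^{(0)}_{t,a_t},f^{(a)}_{t,a_t})$. Let $E_a$ be the event that $a$ is played in more than $n/2$ of the distinguished rounds, and set $F_a=E_a\cup\{S_a>\beta\}$. The events $E_a$ are disjoint. So by (4) and Markov's inequality,
$$\frac1A\sum_aP_0(F_a)\le\frac12+\frac18.$$

Fix $a$. Stop the transcript in the first round where the partial sum of $S_a$ exceeds $\beta$, after the action is chosen but before its loss is seen. The stopped transcript determines $F_a$.

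Consider the environment whose means are the averages of those under $P_0$ and $P_a$. For $p,q\le3/4$ and $\mu=(p+q)/2$,
$$d_{\mathrm{KL}}(p\|\mu)\le\frac{(p-\mu)^2}{\mu(1-\mu)}\le2D_\Delta(p,q).$$
By the chain rule, the stopped laws under $P_0$ and $P_a$ each have KL divergence at most $2\beta$ from the stopped law under the averaged environment. Pinsker's inequality gives $P_a(F_a)\le P_0(F_a)+2\sqrt\beta$.

Therefore $\frac1A\sum_aP_a(E_a)\le3/4$. Under $P_a$, the gaps incurred outside $E_a$ sum to at least $ng/2$. ∎

## B Proofs for Upper Bounds

### B.1 Proof of Theorem 1 (Upper Bound)

**Case 1: $L\le A\Lambda$.** Apply Proposition 2 and use $\mathrm{Reg}\le\widehat L$. If $L=0$, take $B=T$. Otherwise, let $x=A\Lambda/L\ge1$ and $B=\lceil\sqrt{e+x}\,\rceil$. Both $A\log_B(T/A)$ and $BL\lesssim A\Lambda/\sqrt x$ are $O(A\Lambda/\log(e+x))$.

**Case 2: $L>A\Lambda$.** Let $K=\lambda A\log(eA)$. We show that $\mathrm{Reg}\lesssim K^{1/4}L^{3/4}$. If $L<16K$, Proposition 2 with $B=2$ gives $\mathrm{Reg}\lesssim L$, which suffices. Otherwise, run Algorithm 1 with $\delta=(K/L)^{1/4}\le1/2$.

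Let $\widehat L_j$ and $L_j^\star$ be the expected losses of the learner and the optimal policy in epoch $j$. Condition on the start of the epoch, including $\mathcal C$. Let $Q$ be the law of $\pi_\theta$ for $\theta\sim\mathcal N(w,s_j^2I)$. Then
$$D_{\mathrm{KL}}(Q\|P)\le\log A+\min_{c\in\mathcal C}\frac{\|w-c\|^2}{2s_j^2}.$$
The draw from $Q$ occurs only in the analysis and is independent of the contexts, so Lemma 3 applies in every round. Together with Lemma 2, it gives
$$(1-\delta)\widehat L_j\le(1+\delta)L_j^\star+\frac{5A\log(eA)}{\delta^3}+\frac{\delta n_j}2\,\mathbb E\min_{c\in\mathcal C}\|w-c\|^2.$$
For $j=1$, the last term is at most $\delta L$. For $j>1$, identity (5) gives $\mathbb E\min_c\|w-c\|^2=4L^\star_{j-1}/n_{j-1}$, so the last term equals $4\delta L^\star_{j-1}$.

There are at most $2+\log_2(T/L)\le2\lambda$ epochs. Summing over them,
$$(1-\delta)\mathrm{Reg}\le7\delta L+10K/\delta^3=17K^{1/4}L^{3/4}.\qquad∎$$

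### B.2 Proof of Theorem 2 (Upper Bound)

Let $K=d\log(e+T/d^2)$. By Theorem 1, it remains to prove regret $O_A(\sqrt{KL})$ when $L>A\Lambda$. If $L<4K$, this follows from $\Psi\le L$.

Otherwise, work on the sphere in dimension $d'=d+2$. Apply Lemma 2 once, with $\delta=\sqrt{K/L}$ and $s^2=d'/T$. Use the prior $\mathcal N(0,(s^2+1/d')I)$ and the comparator $\mathcal N(w,s^2I)$. The KL term equals $\frac{d'}2\log(1+T/d'^2)\le K$. By Lemma 3,
$$(1-\delta)\mathrm{Reg}\le2\delta L+\frac{4d'\log(eA)+AK}\delta=O_A(\sqrt{KL}).\qquad∎$$

### B.3 Proof of Theorem 3

Let $\varepsilon=L/(eT)$, and replace each observed loss by $y_t=(1-\varepsilon)\ell_t(a_t)+\varepsilon/2$. The new problem is realized by $u=(1-\varepsilon)w$. Its optimal loss is at most $2L$, and its regret is at least half the original regret. We work with the new problem from here on.

Let $R$ be the barrier. The oracle predicts $f_{w_t}$, where
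$$w_t=\arg\min_v\ \eta\sum_{s<t}\langle v,g_s\rangle+R(v),$$
and $g_s$ is the gradient at $w_s$ of the log loss of round $s$. Let $\|\cdot\|_t^*$ be the norm defined by $\nabla^2R(w_t)^{-1}$. We use three standard facts about self-concordant barriers (see Abernethy et al., 2012):

1. The unit Dikin ellipsoid at $w_t$ lies in $\mathcal W$.
2. $R(u)-R(0)\le\nu\log(1/\varepsilon)=\nu\lambda$.
3. If $\eta\|g_t\|_t^*\le1/4$ for all $t$, then $\sum_t\langle w_t-u,g_t\rangle\le2\eta\sum_t(\|g_t\|_t^*)^2+(R(u)-R(0))/\eta$.

Since $f_v\in[0,1]$ for $v\in\mathcal W$, the first fact gives $\frac12\|\phi_{t,a_t}\|_t^*\le\min\{\widehat y_t,1-\widehat y_t\}$. Hence
$$\|g_t\|^*_t\le\frac{|\widehat y_t-y_t|}{\widehat y_t(1-\widehat y_t)}\min\{\widehat y_t,1-\widehat y_t\}\le2|\widehat y_t-y_t|.$$
In particular, $(\|g_t\|_t^*)^2\le4(\widehat y_t+y_t)$. The identity in (2) gives $\mathbb E\sum_t(\widehat y_t+y_t)\le4\widehat L+\mathrm{Err}$.

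The expected log loss regret to $u$ is a sum of KL divergences, so by (2) it is at least $\mathrm{Err}/2$. For $\eta\le1/32$, convexity of the log loss and the last two facts yield
$$\mathrm{Err}\le16\eta(4\widehat L+\mathrm{Err})+2\nu\lambda/\eta,\qquad\text{and so}\qquad\mathrm{Err}\le128\eta\widehat L+4\nu\lambda/\eta.$$
Take $\eta=\delta^2/(128A)$. Then (3) gives $\mathrm{Reg}\le12\delta\widehat L+O(A^2\nu\lambda/\delta^3)$. To finish, use $\widehat L\le2L+\mathrm{Reg}$ and choose $\delta=\min\{1/24,(A^2\nu\lambda/L)^{1/4}\}$.

For the Euclidean ball, take $R(v)=-\log(1-\|v\|^2)$. With $G_t=\eta\sum_{s<t}g_s$, the iterate is $w_t=-G_t/(1+\sqrt{1+\|G_t\|^2})$. It lies in the span of past features, so the algorithm and its analysis also apply in $\ell_2$. ∎

### B.4 Proof of Theorem 4(a)

Write $w$ as a convex combination of the vertices, with weights $\omega_i$. Each mean loss then has the form $\sum_{i\le V}\omega_i\psi_i$, where $\psi\in[0,1]^V$ is known to the learner. We use only this representation.

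By randomized rounding, assume the observed losses $y_t$ are binary. Let $\psi_t$ and $f_t$ be the vector and the mean of the action played. Let $S_{t,i}=\sum_{s\le t}\psi_{s,i}$, and let $\tau_k$ be the time of the $k$th unit loss.

**The oracle.** Fix an integer $N\ge1$. An expert is a list of integers $(k_i,v_i)_{i\le V}$ with $k_i\ge1$ and $v_i\ge0$. Its prior weight is $\prod_i[k_i(k_i+1)(v_i+1)(v_i+2)]^{-1}$. In round $t$, its prediction for an action with vector $\psi$ is
$$\min\Big\{1,\sum_{i:\,\tau_{k_i}<t}\frac{v_i\,\psi_i}{NS_{\tau_{k_i},i}}\Big\},$$
where terms with zero denominator are omitted. The oracle predicts the weighted average.

Let $\widehat P_t$ and $H_t$ be the Bernoulli laws predicted for the played action by the oracle and by an expert. The expert's weight is multiplied by $(\widehat P_t(y_t)+H_t(y_t))/(2\widehat P_t(y_t))$, and is left unchanged if $\widehat P_t(y_t)=0$. The weights stay positive and sum to one. Since $\log x\ge1-1/x$, on every path and for every expert,
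$$\sum_tr_t(y_t)\le\log\frac1{\text{prior weight}},\qquad r_t(y):=\frac{H_t(y)-\widehat P_t(y)}{H_t(y)+\widehat P_t(y)}\in[-1,1].\tag{7}$$

**A good expert.** Let $k_i$ be the first $k$ with $\omega_iS_{\tau_k,i}\ge1$. Set $M_i=\omega_iS_{\tau_{k_i},i}$ and $v_i=\lfloor NM_i\rfloor$. If no such $k$ exists, set $M_i=\omega_iS_{T,i}$ and $(k_i,v_i)=(1,0)$. The identity of this expert depends on the whole path, but its prediction $h_t$ is determined before $y_t$ is drawn.

We claim that $\mathbb EM_i\le2$. The rounds before $\omega_iS_{t,i}$ first reaches $1$ contribute less than $1$ to $M_i$. The other rounds counted in $M_i$ form a predictable interval with at most one unit loss. Since $\omega_i\psi_{t,i}\le f_t$, they contribute at most $1$ in expectation.

Once coordinate $i$ is active, its coefficient lies in $[(1-1/N)\omega_i,\omega_i]$. Hence $h_t\le f_t$, and
$$\mathbb E\sum_t(f_t-h_t)\le\widehat L/N+2V.$$
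Also $k_i\le1+\sum_ty_t$ and $\mathbb Ev_i\le2N$. By Jensen's inequality, the expected right-hand side of (7) is at most $2V\log(\widehat L+2)+2V\log(2N+2)$.

**Wrapping up.** A direct calculation gives
$$\sum_yH_t(y)r_t(y)=\frac12\sum_yD_\Delta\big(H_t(y),\widehat P_t(y)\big)\ge\frac12D_\Delta(h_t,\widehat y_t).$$
Replacing $H_t$ by the true law of $y_t$ changes the mean of $r_t$ by at most $2(f_t-h_t)$. The identity in (2) gives $D_\Delta(f_t,\widehat y_t)\le D_\Delta(h_t,\widehat y_t)+f_t-h_t$. Taking expectations in (7), and using $\log(\widehat L+2)\le\log(N+2)+\widehat L/N$, we obtain
$$\mathrm{Err}\le CV\big(\log(N+2)+\widehat L/N\big)$$
for an absolute constant $C$.

With $N=\lceil7CAV/\delta^2\rceil$, inequality (3) becomes $\mathrm{Reg}\le6\delta\widehat L+O(AV\log(AV/\delta)/\delta)$. To finish, use $\widehat L\le L+\mathrm{Reg}$ and choose $\delta=\min\{1/12,\sqrt{AV\log(AV+L)/L}\}$. ∎

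### B.5 Proofs for Supporting Results

**Proof of Lemma 2.** The normalizer $Z=\sum_a(q_a-\eta)_+$ lies in $[1-\delta,1]$. So whenever $p_a>0$, we have $p_a+\eta\le q_a/Z$. Let $a=a_t$ and $\ell=\ell_t(a_t)$. Using $1-e^{-x}\ge x/(1+x)$, the fraction of the total weight removed in this round is
$$q_a\big(1-e^{-\eta\ell/p_a}\big)\ge\frac{q_a\eta\ell}{p_a+\eta}\ge(1-\delta)\eta\ell.$$
The final total weight $W$ therefore satisfies $\log W\le-(1-\delta)\eta\sum_t\ell_t(a_t)$.

Let $\widehat\ell_t(\pi)=\mathbf 1\{\pi(x_t)=a_t\}\ell_t(a_t)/p_{a_t}$. The Gibbs variational inequality gives
$$\log W\ge-\eta\,\mathbb E_{\pi\sim Q}\sum_t\widehat\ell_t(\pi)-D_{\mathrm{KL}}(Q\|P).$$
The mean of $\widehat\ell_t(\pi)$ over $a_t$ is $\ell_t(\pi(x_t))$ or zero. Combining the two bounds and taking expectations proves the lemma. ∎

**Proof of Lemma 3.** Write $\theta=w+sG$. Let $\phi^\star$ be an optimal feature and $\widehat\phi$ the selected one, with means $f^\star$ and $\widehat f$. Let $Z$ be the largest of zero and the standard normal variables $\langle G,\phi_a-\phi^\star\rangle/\|\phi_a-\phi^\star\|$, over $\phi_a\ne\phi^\star$. A union bound gives $\mathbb P(Z^2>x)\le Ae^{-x/2}$, so $\mathbb EZ^2\le2\log(eA)$.

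Since $\langle\theta,\widehat\phi-\phi^\star\rangle\ge0$, identity (5) gives
$$\widehat f-f^\star=\tfrac12\langle w,\phi^\star-\widehat\phi\rangle\le\tfrac12sZ\|\widehat\phi-\phi^\star\|\le sZ\Big(\sqrt{\widehat f}+\sqrt{f^\star}\Big).$$
Thus $\widehat f\le(\sqrt{f^\star}+sZ)^2\le(1+\delta)f^\star+2s^2Z^2/\delta$. Take expectations. ∎

**Proof of Lemma 4.** Maintain positive numbers $z_i$ with $\sum_i1/z_i=1$, starting from $z_i=A$. In each round:

1. Sample $i_t$ from $\{i:z_i\le2A\}$ with probability proportional to $1/z_i$.
2. Multiply $z_{i_t}$ by $1+\ell_t(i_t)$.
3. Subtract from every coordinate the unique $\mu_t\in[0,\min_iz_i)$ that restores $\sum_i1/z_i=1$.

The excluded arms have total mass at most $1/2$, so arm $i$ is sampled with probability at most $2/z_i$. Also $z_i\le4A$ at all times.

Step 2 increases $\sum_i\log z_i$ by at least $\ell_t(i_t)\log2$. Step 3 decreases it by $\sum_i\log(1+\mu_t/z_i^{\mathrm{new}})\le\mu_t$. Therefore
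$$\log2\cdot\sum_{t\le\tau}\ell_t(i_t)\le A\log4+\sum_{t\le\tau}\mu_t.$$
Since $z_{i^\star}$ stays positive, $\sum_{t\le\tau}\mu_t$ is at most $A$ plus the total increase of $z_{i^\star}$ in Step 2. In round $t$, this increase has conditional mean at most $2\ell_t(i^\star)$. The lemma follows because $1/\log2\le3/2$. ∎

**Proof of Proposition 2.** Call the stack entry at height $h$ *good* if it contains a feature $c$ with $f_w(c)\le B^{-h}$, and *bad* otherwise.

*Bad entries.* Suppose a phase at height $h$ ends with a push. Given the history of that phase, Markov's inequality shows that the new entry is bad with probability at most
$$B^{h+1}\cdot\frac{\sum_{t\in\text{phase}}f_t^\star}{AB^h}=\frac BA\sum_{t\in\text{phase}}f_t^\star.$$
Each entry is popped at most once. So the expected number of pops of bad entries is at most $BL^\star/A$.

*Good entries.* Let $\phi$ be the feature of $x_t$ nearest to $c$, and let $\phi^\star$ be optimal. The triangle inequality gives $\|\phi-w\|\le\|\phi^\star-w\|+2\|c-w\|$. By (5), this implies $f_w(\phi)\le2f_t^\star+8f_w(c)$.

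Condition on the start of a phase whose top entry is good. The phase has at most $AB^h$ rounds, so by Lemma 4 its expected loss is at most $28A+6\,\mathbb E\sum_{t\in\text{phase}}f_t^\star$. By Markov's inequality, it ends with a pop with probability at most $\frac14+\frac1A\mathbb E\sum_{t\in\text{phase}}f_t^\star$.

*Counting phases.* Let $N$ be the number of phases begun and $N_{\mathrm{pop}}$ the number of pops. We have shown that
$$\mathbb EN_{\mathrm{pop}}\le\tfrac14\mathbb EN+(B+1)L^\star/A.$$
A push from height $h$ takes $AB^h\le T$ rounds, so the height never exceeds $1+\log_B(T/A)$. Every phase except possibly the last ends with a push or a pop. Hence $N\le2N_{\mathrm{pop}}+2+\log_B(T/A)$, and
$$\mathbb EN\le4+2\log_B(T/A)+4(B+1)L^\star/A.$$
Each phase has loss at most $113A$, which completes the proof. ∎
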